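# Weight Decay in Stacked Kronecker Layers: an Entropy Formula and a Rank-dependent Instability

Claude

*Autonomous unpublished manuscript*

## Abstract

Layers that are sums of a few Kronecker products have few parameters, and a deep enough stack of them can represent any matrix. We ask which matrices such a stack favors when its factors are penalized by weight decay, and what the cheapest stacks look like. We consider linear stacks of fixed width $n=m_1m_2$, with $r\ge2$ Kronecker terms per layer and depth $L\to\infty$. We prove that the least cost of a matrix of ordinary rank $k$ is $L\rho(k)+O(1)$, where $\rho(k)\ge\sqrt k$ is given by an entropy minimization over Young diagrams. The leading term depends neither on $r$ nor on the Kronecker structure of the target. The stability of minimum-cost stacks depends on how the integer $k$ factors. If $k=ab$ with $a\le m_1$ and $b\le m_2$, they amplify their input by at most $e^{O(\sqrt L)}$ at every hidden layer. Otherwise, each of them amplifies some input by $e^{\Theta(L)}$. For targets with positive determinant, Kronecker structure first affects the cost at order $(\log L)^2/L$. The main tool is a sharp singular value inequality with a complete description of its equality cases.

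## 1 Introduction

Parameter-efficient networks build their weight matrices from small factors. The Shapeshifter Transformer of Panahi, Saeedi and Arodz [1] uses a sum of $r$ Kronecker products in place of each matrix, following word2ket embeddings [2] and parameterized hypercomplex multiplication (PHM) layers [3]. The theory in [1] shows that depth removes this restriction. A long enough stack with $r=2$ represents every matrix, whereas a stack of ordinary rank-$r$ layers never exceeds rank $r$.

When every matrix can be represented, the architecture still influences the solution through the regularizer. Weight decay, which is used in some of the experiments in [1], acts on the small factors. For a single layer it induces a nuclear norm that favors few Kronecker terms, so one might expect a deep stack to favor Kronecker structure as well. One might also expect the cheapest stack to be well behaved. In a dense linear network of minimum norm with end-to-end matrix $W$, no hidden layer amplifies the input by more than $\max(1,\|W\|)$.

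We show that both expectations fail for deep linear stacks of fixed width, with square factors of orders $m_1,m_2\ge2$ and any $r\geq2$. As the depth grows, the cost per layer tends to a function $\rho(k)$ of the ordinary rank $k$ of the target, which we determine exactly. Weight decay therefore brings back a preference for low rank, the limitation that Kronecker layers were meant to avoid.

Our main structural result is a dichotomy. Minimum-cost stacks have exponentially large hidden activations if and only if the rank $k\ge1$ is missing from the $m_1\times m_2$ multiplication table. This already happens for the target $\mathrm{diag}(1,1,1,0)$ with $2\times2$ factors, and it happens for almost all ranks when $m_1=m_2$ is large. Our results concern exact or near minimizers of the $\ell_2$ penalty. They do not describe the trajectory of any optimizer.

## 2 Related Work

The closest results are on the *representation cost*, the least squared parameter norm needed to realize a given map. For dense linear networks it equals $L\sum_l\sigma_l(W)^{2/L}$; see Dai, Karzand and Srebro [4]. Jacot [5, 6] studied its large-depth expansion for ReLU networks. He bounded it from above by inserting a long run of identity maps on a $k$-dimensional subspace, and from below by tracking $k$-dimensional volume. He also showed that, when these bounds match, most layers are close to partial isometries, and he gave a nonlinear target whose optimal representations diverge. We use his outline. For Kronecker layers its two bounds do not match, and divergence occurs even in linear networks.

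Related analyses cover convolutional networks [4, 7, 8] and residual networks [9]; see [10] for a recent account. Khodak et al. [11] proposed penalizing each assembled layer instead of its factors, and we compare the two penalties in Section 5.3. We know of no earlier determination of the representation cost of deep Kronecker stacks.

Several of our tools come from other areas. Jevtic, Jennings and Rudolph [12] minimized the mutual information of a bipartite quantum state with a given spectrum and reduced the problem to Young tableaux. Lemma 3(a) is their bound for a flat spectrum, together with the equality case. The resulting optimization over Young diagrams, and its link with integer factorization, were studied by Cambie, Dong and Mazzamurro [13] as a problem on bipartite graphs. Lemma 3(b) is an interpolated form of the fact that quantum maximal correlation [14] is at most one. Proving exponential growth with an indefinite quadratic form is a classical method in hyperbolic dynamics [15].

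## 3 Limitations of the Standard Analysis of Weight Decay

All weights are real. Fix $m_1,m_2\ge2$, $n=m_1m_2$ and $r\ge2$. A *stack* $\theta$ of depth $L$ has layers and cost

$$W_i=\sum_{j=1}^rA_{ij}\otimes B_{ij},\qquad C(\theta)=\frac12\sum_{i=1}^L\sum_{j=1}^r\left(\|A_{ij}\|_F^2+\|B_{ij}\|_F^2\right),$$

where $A_{ij}$ is $m_1\times m_1$ and $B_{ij}$ is $m_2\times m_2$. Square Shapeshifter layers have $m_1=m_2$, and square PHM layers have $m_1=r$.

Write $W_{\le i}=W_i\cdots W_1$ and $W_{\le0}=I$. The representation cost is $R_L(W)=\min\{C(\theta):W_{\le L}=W\}$, and a stack attaining it is *optimal*. The *gain* of a stack is

$$\Lambda(\theta)=\max_{0\le i\le L}\|W_{\le i}\|,$$

where $\|\cdot\|$ is the operator norm. It is the largest activation norm that a unit input can produce.

The rearrangement $A\otimes B\mapsto\mathrm{vec}(A)\mathrm{vec}(B)^T$, followed by a singular value decomposition [16], writes any matrix as

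$$V=\sum_jc_j\,A_j\otimes B_j,\qquad c_1\ge c_2\ge\dots>0,\qquad\|A_j\|_F=\|B_j\|_F=1,\tag{1}$$

with the fewest possible terms and with $\|V\|_F^2=\sum_jc_j^2$. Let $\nu(V)=\sum_jc_j$ be the nuclear norm of the rearranged matrix. By the triangle and AM–GM inequalities, a layer equal to $V$ costs at least $\nu(V)$. Splitting each $c_j$ evenly between its two factors attains this value. Thus $R_L(W)$ is the minimum of $\sum_i\nu(W_i)$ over admissible layers with product $W$.

The argument for dense networks now gives the following. A layer that preserves $k$-dimensional volume has $\nu\ge\|\cdot\|_F\ge\sqrt k$, and a projection can be repeated at a fixed cost per layer. For $m_1=m_2=2$ and $k=3$, the lower bound is $\sqrt3\approx1.732$. However, $\mathrm{diag}(1,1,1,0)$ costs $\sqrt5$ and the identity costs $2$. None of these is the true cost per layer, which turns out to be $3\cdot2^{-2/3}\approx1.890$.

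## 4 Weight Decay in Stacked Kronecker-product Layers

We index coordinates by the cells $(a,b)$ of the $m_1\times m_2$ grid. A *local orthogonal matrix* is a Kronecker product of two orthogonal matrices. We write $\mathbb 1_{st}$ for a matrix unit, $A[a,a]$ for a diagonal entry, and $|A|=(A^TA)^{1/2}$. The orthogonal projection onto a subspace $S$ is $\Pi_S$. For a set $Z$ of cells, $S_Z$ is the corresponding coordinate subspace and $\Pi_Z=\Pi_{S_Z}$. Logarithms and entropies $H$ use base $e$. Asymptotic statements are for $L\to\infty$ with everything else fixed.

Let $g_k(V)=(\sigma_1(V)\cdots\sigma_k(V))^{1/k}$ be the geometric mean of the $k$ largest singular values. If $\dim S=k$, then $g_k(V\Pi_S)^k$ is the factor by which $V$ multiplies volume on $S$. Its maximum over $S$ is $g_k(V)^k$, so $g_k$ is submultiplicative.

### 4.1 The cheapest layer that carries $k$ dimensions

**Definition 1** (Optimal shape). *For a set $Z$ of $k\geq1$ cells, let $p$ and $q$ be the distributions of the row and the column of a uniformly random cell of $Z$. Put $\rho(0)=0$ and*

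$$\rho(k)=\min_{|Z|=k}\exp\frac{H(p)+H(q)}2,\qquad D_Z=\mathrm{diag}(\sqrt p)\otimes\mathrm{diag}(\sqrt q).$$

*A minimizing set is an optimal shape. We call $k$ rectangular if $k=ab$ for positive integers $a\le m_1$ and $b\le m_2$.*

Table 1: **Values of $\rho$ for $3\times3$ factors.** Shapes are listed by their row lengths.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| Optimal shape | 1 | 2 | 3 | 2,2 | 3,2 | 3,3 | 3,3,1 | 3,3,2 | 3,3,3 |
| $\rho(k)$ | 1 | $\sqrt2$ | $\sqrt3$ | 2 | 2.373 | $\sqrt6$ | 2.834 | 2.951 | 3 |

**Lemma 2** (Structure of optimal shapes). *Let $Z$ be an optimal shape with $k$ cells.*

*(a) Up to the order of rows and columns, $Z$ is a Young diagram, and no other optimal shape has the same $p$ and $q$. In particular, $Z$ has a corner $(a_0,b_0)$ such that $(a,b_0)\in Z$ whenever $p_a>0$ and $(a_0,b)\in Z$ whenever $q_b>0$.*

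*(b) We have $\nu(D_Z)=1$ and $g_k(D_Z)=1/\rho(k)$. Every diagonal entry of $D_Z$ on $Z$ is strictly larger than every diagonal entry outside $Z$.*

*(c) We have $\rho(k)\ge\sqrt k$, with equality exactly when $k$ is rectangular. If $k$ is not rectangular, some entry of $\rho(k)D_Z$ on $Z$ exceeds $1$.*

*Proof.* (a) Suppose $p_a\ge p_{a'}$, $(a',b)\in Z$ and $(a,b)\notin Z$. Moving the cell $(a',b)$ to $(a,b)$ preserves $q$ and strictly lowers $H(p)$, which is impossible. So column $b$ consists of the first $kq_b$ rows in any order that sorts $p$ decreasingly. This gives all the claims.

(b) Both factors of $D_Z$ have unit Frobenius norm, so $\nu(D_Z)=1$. For any $k$-set $Z'$ with marginals $p',q'$, Gibbs' inequality gives

$$-\frac1k\sum_{(a,b)\in Z'}\log(p_aq_b)\ \ge\ H(p')+H(q')\ \ge\ 2\log\rho(k).$$

Equality holds throughout exactly when $Z'$ is optimal and $(p',q')=(p,q)$, that is, when $Z'=Z$. Hence $Z$ is the unique $k$-set maximizing the product of the entries of $D_Z$, and that product is $\rho(k)^{-k}$.

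(c) Subadditivity of entropy gives $H(p)+H(q)\ge\log k$, with equality exactly for product sets. The entries of $\rho(k)D_Z$ on $Z$ have product $1$, so if none exceeds $1$, all are equal. Column $b_0$ then shows that $p$ is constant on its support. The exchange argument in (a) makes $Z$ a product set. $\square$

For a $k$-dimensional subspace $S$, define its marginals $\alpha=\alpha_S$ and $\beta=\beta_S$ by

$$\mathrm{tr}(\alpha X)=\tfrac1k\mathrm{tr}\big(\Pi_S(X\otimes I)\big),\qquad\mathrm{tr}(\beta Y)=\tfrac1k\mathrm{tr}\big(\Pi_S(I\otimes Y)\big).$$

They are positive semidefinite with unit trace, and $S\subseteq\mathrm{ran}\,\alpha\otimes\mathrm{ran}\,\beta$. Their entropies are those of their eigenvalues. Powers and logarithms are taken on the range and set to zero on the kernel.

**Lemma 3** (Marginals of a subspace). *Let $\dim S=k$ and $M=\alpha^{-1/4}\otimes\beta^{-1/4}$.*

*(a) We have $H(\alpha)+H(\beta)\ge2\log\rho(k)$. Equality implies $S=US_Z$ for a local orthogonal $U$ and an optimal shape $Z$.*

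*(b) For all $A$ and $B$, $\ \frac1k\left|\mathrm{tr}\big(\Pi_SM(A\otimes B)M\big)\right|\le\|A\|_F\|B\|_F$.*

*Proof.* (a) After a local orthogonal change of basis, $\alpha$ and $\beta$ are diagonal. The diagonal of $\Pi_S$ has entries in $[0,1]$ that sum to $k$, so it is a convex combination of indicators of $k$-sets. The diagonals of $\alpha$ and $\beta$ are the same combination of the marginals of these sets. Concavity of entropy gives the bound.

In the case of equality, strict concavity forces all these sets to be optimal and to have the same marginals. By Lemma 2(a) there is only one such set $Z$. An orthogonal projection whose diagonal is the indicator of $Z$ equals $\Pi_Z$.

(b) Write $X\otimes Y$ as the product of $X\otimes I$ and $I\otimes Y$ in either order. For complex $X$ and $Y$, the Cauchy–Schwarz inequality gives

$$\tfrac1k\left|\mathrm{tr}\big(\Pi_S(X\otimes Y)\big)\right|\le\min\left\{\|\alpha^{1/2}X\|_F\|Y\beta^{1/2}\|_F,\ \|X\alpha^{1/2}\|_F\|\beta^{1/2}Y\|_F\right\}.$$

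Substitute $X=\alpha^{-(1-z)/2}A\alpha^{-z/2}$ and $Y=\beta^{-z/2}B\beta^{-(1-z)/2}$. The trace becomes a bounded analytic function on the strip $0\le\mathrm{Re}\,z\le1$. Imaginary powers of $\alpha$ and $\beta$ are contractions. So the first bound is at most $\|A\|_F\|B\|_F$ when $\mathrm{Re}\,z=0$, and so is the second when $\mathrm{Re}\,z=1$. The three-lines theorem at $z=1/2$ proves the claim. $\square$

**Theorem 4** (Sharp cost–volume inequality). *For every $n\times n$ matrix $V$ and every $1\le k\le n$,*

$$\nu(V)\ge\rho(k)\,g_k(V).$$

*For $V\ne0$, equality holds if and only if $V=\nu(V)\,U'D_ZU$, with $U,U'$ local orthogonal and $Z$ an optimal shape with $k$ cells.*

*Proof.* The listed matrices give equality by Lemma 2(b). For the rest, assume $\nu(V)=1$. Take the decomposition (1), and let $X_j=A_j\otimes B_j$ have polar decomposition $U_j|X_j|$, with $U_j$ local orthogonal.

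Let $F$ be the block row with blocks $\sqrt{c_j}\,U_j|X_j|^{1/2}$, and let $G$ be the block column with blocks $\sqrt{c_j}\,|X_j|^{1/2}$. Then $V=FG$, so

$$g_k(V)^2\le g_k(Q)\,g_k(Q'),\qquad Q=G^TG=\sum_jc_j|A_j|\otimes|B_j|,\qquad Q'=FF^T=\sum_jc_j|A_j^T|\otimes|B_j^T|.$$

It suffices to prove $g_k(Q)\le1/\rho(k)$, since the same argument applies to $Q'$.

Let $S$ be spanned by $k$ leading eigenvectors of $Q$, and take $M$ from Lemma 3. Let $M_S$ and $Q_S$ be the compressions of $M$ and $Q$ to $S$. For a unit vector $u\in S$, Jensen's inequality gives $\log\langle u,Mu\rangle\ge\langle u,(\log M)u\rangle$. Summing over an eigenbasis of $M_S$ and using Lemma 3(a),

$$\log\det M_S\ \ge\ \mathrm{tr}(\Pi_S\log M)=\tfrac k4\big(H(\alpha)+H(\beta)\big)\ \ge\ \tfrac k2\log\rho(k).\tag{2}$$

Now use, in turn, Lemma 3(b) on each term of $Q$, the relation $Q\succeq\Pi_SQ\Pi_S$, the AM–GM inequality, and (2):

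$$1\ \ge\ \tfrac1k\mathrm{tr}(\Pi_SMQM)\ \ge\ \tfrac1k\mathrm{tr}(M_SQ_SM_S)\ \ge\ (\det M_S)^{2/k}g_k(Q)\ \ge\ \rho(k)\,g_k(Q).\tag{3}$$

This proves the inequality.

Suppose now that $g_k(V)=1/\rho(k)$. Then every step of (2) and (3) is an equality. By Lemma 3(a), after multiplying $V$ on the right by a local orthogonal matrix, we may assume $S=S_Z$ for an optimal shape $Z$.

Fix $j$. On the supports of $p$ and $q$, put $u_a=|A_j|[a,a]/\sqrt{p_a}$ and $v_b=|B_j|[b,b]/\sqrt{q_b}$. Equality in the first step of (3), together with $\|A_j\|_F=\|B_j\|_F=1$, gives

$$\frac1k\sum_{(a,b)\in Z}u_av_b=1,\qquad\frac1k\sum_{(a,b)\in Z}u_a^2\le1,\qquad\frac1k\sum_{(a,b)\in Z}v_b^2\le1.$$

Hence $u_a=v_b$ on $Z$. The row and column through the corner show that all these numbers coincide, so they equal $1$. These diagonal entries exhaust the Frobenius norms. Therefore $|A_j|=\mathrm{diag}(\sqrt p)$ and $|B_j|=\mathrm{diag}(\sqrt q)$ for every $j$.

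It remains to show that the $X_j$ coincide. We have $\|X_jx\|=\|D_Zx\|$ for all $x$, so $\|Vx\|\le\|D_Zx\|$ and $\sigma_l(V)\le\sigma_l(D_Z)$. Since $g_k(V)=g_k(D_Z)$, the first $k$ singular values agree. If $S'$ is spanned by $k$ leading right singular vectors of $V$, then

$$\sum_{l\le k}\sigma_l(D_Z)^2=\|V\Pi_{S'}\|_F^2\le\|D_Z\Pi_{S'}\|_F^2.$$

The strict gap in Lemma 2(b) forces $S'=S_Z$. So the convex combination $V\Pi_Z=\sum_jc_jX_j\Pi_Z$ has the same Frobenius norm as each $X_j\Pi_Z$. By strict convexity, all the $X_j\Pi_Z$ are equal.

In other words, $A_je_a\otimes B_je_b$ does not depend on $j$ when $(a,b)\in Z$. Changing the signs of both $A_j$ and $B_j$ if needed, we get $A_je_{a_0}=A_1e_{a_0}\ne0$. Row $a_0$ then gives $B_j=B_1$, and column $b_0$ gives $A_j=A_1$, since these matrices vanish off the supports of $q$ and $p$. Thus $V=X_1=U_1D_Z$. $\square$

**Corollary 5.** *The function $\rho$ is strictly increasing. If $m_1=m_2$, then $\sqrt k\le\rho(k)\le\lceil\sqrt k\,\rceil$.*

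*Proof.* For $1\le k<n$ and an optimal shape $Z$ with $k+1$ cells,

$$1\ge\rho(k)g_k(D_Z)\ge\rho(k)g_{k+1}(D_Z)=\rho(k)/\rho(k+1).$$

Equality in the first step requires $\sigma_k(D_Z)>\sigma_{k+1}(D_Z)$, by Theorem 4 and Lemma 2(b). Equality in the second requires $\sigma_k(D_Z)=\sigma_{k+1}(D_Z)$. So one step is strict. The last claim follows because $\lceil\sqrt k\,\rceil^2$ is rectangular. $\square$

### 4.2 Representation cost of deep stacks

When $k$ is not rectangular, an extremal layer stretches some directions and shrinks others. A bounded number of two-term layers is enough to undo the accumulated distortion.

**Theorem 6** (Cost at large depth). *Every stack satisfies, for every $1\le k\le n$,*

$$C(\theta)\ge L\,\rho(k)\,g_k(W_{\le L})^{1/L}.\tag{4}$$

*For $r\ge2$ and a fixed matrix $W$ of rank $k$,*

$$R_L(W)=L\rho(k)+O(1).$$

*Proof.* Theorem 4 gives $C(\theta)\ge\rho(k)\sum_ig_k(W_i)$. Then (4) follows from the AM–GM inequality and submultiplicativity. The case $W=0$ is trivial. For $k\geq1$, (4) gives $R_L(W)\ge\rho(k)(L+\log g_k(W))$.

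For the upper bound we use the fact from [1] that every matrix is a finite product of two-term layers. One can also see this directly. Gaussian elimination writes any matrix as a product of matrices $I+c\,\mathbb 1_{st}$, with $s=t$ allowed, and each $\mathbb 1_{st}$ is a Kronecker product.

Choose an optimal shape $Z$, and write $W=G\,\Pi_ZG'$ with $G,G'$ invertible. Let $E=\rho(k)D_Z$, and let $\Gamma$ be a permutation matrix that moves the cells of $Z$ in a single cycle. Under $(\Gamma E^\ell)^k$, each basis vector of $S_Z$ spends $\ell$ steps in every cell of $Z$ and returns to its place. The entries of $E$ on $Z$ have product $1$, so for every $\ell$,

$$W=G\,(\Gamma E^\ell)^k\,\Pi_ZG'.$$

The matrices $G$, $\Gamma$ and $\Pi_ZG'$ need a number of layers, and a cost, independent of $\ell$. Each of the $k\ell$ copies of $E$ is one layer of cost $\rho(k)$. Adding fewer than $k$ identity layers reaches any sufficiently large depth. $\square$

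For $m_1=m_2=2$ and $k=3$, the repeated layer is $E=\mathrm{diag}(2^{1/3},2^{-1/6},2^{-1/6},2^{-2/3})$. The construction then has exponentially large activations. We show next that no optimal stack can avoid this.

### 4.3 Stability of optimal stacks

For a stack whose product has rank at least $k$, define its *excess*

$$\Delta_k(\theta)=\frac{C(\theta)}{\rho(k)}-L-\log g_k(W_{\le L}).$$

The excess is nonnegative by (4). By Theorem 6, it is bounded for the optimal stacks of a fixed matrix of rank $k$.

**Theorem 7** (Stability dichotomy). *Fix $1\le k\le n$ and $K>0$, and consider stacks with $\Delta=\Delta_k(\theta)\le K$.*

*(a) For each $\varepsilon>0$, all but $O(1)$ layers are within $\varepsilon$ of a single Kronecker product $\rho(k)U'D_ZU$, with $U,U',Z$ as in Theorem 4.*

*(b) If $k$ is rectangular, then $\Lambda(\theta)\le\exp\sqrt{2kL\Delta}$.*

*(c) If $k$ is not rectangular, then $\Lambda(\theta)=e^{\Theta(L)}$.*

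*The implied constants depend only on $m_1,m_2,k,K$, and on $\varepsilon$ in (a).*

*Proof.* Write $\rho=\rho(k)$ and $\phi(t)=t-1-\log t\ge0$. Consider the compact set of pairs $(V,S)$ with $\nu(V)=\rho$ and $\dim S=k$. On it, define the deficit $\delta(V,S)=-\log g_k(V\Pi_S)$, which lies in $[0,\infty]$ by Theorem 4.

Let $S_0$ be spanned by $k$ leading right singular vectors of $W_{\le L}$. Put

$$S_i=W_{\le i}S_0,\qquad t_i=\nu(W_i)/\rho,\qquad V_i=W_i/t_i,\qquad\delta_i=\delta(V_i,S_{i-1}).$$

Volume factors multiply along the stack, so

$$\log g_k(W_{\le i}\Pi_{S_0})=\sum_{j\le i}(\log t_j-\delta_j).\tag{5}$$

Taking $i=L$ and using $C(\theta)\ge\rho\sum_it_i$ gives

$$\sum_i\phi(t_i)+\sum_i\delta_i\le\Delta\le K.\tag{6}$$

(a) For any $\eta>0$, all but $K/\eta$ layers have $\phi(t_i)+\delta_i\le\eta$. For small $\eta$, compactness and the equality case of Theorem 4 put these layers within $\varepsilon$ of the stated form.

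(b) Here $\rho=\sqrt k$, and we argue as in [6]. Since $\sum_{l\le k}\sigma_l(W_i)\le\sqrt k\,\nu(W_i)$ and $g_k$ is submultiplicative,

$$\sum_i\sum_{l\le k}\phi(\sigma_l(W_i))\le k\Delta.$$

For $t\ge1$ we have $\phi(t)\ge\frac12\log^2t$. The Cauchy–Schwarz inequality now gives $\log\Lambda\le\sum_i\max(0,\log\|W_i\|)\le\sqrt{2kL\Delta}$.

(c) By (6), the $t_i$ lie in a fixed compact subinterval of $(0,\infty)$. Since $\|W_i\|\le\rho t_i$, we get $\Lambda\le e^{O(L)}$. On that interval $\log^2t=O(\phi(t))$, so we also have

$$\sum_i|\log t_i|=O(\sqrt L).\tag{7}$$

For the lower bound, we show that consecutive layers of small deficit stretch in matching directions. Choose $\gamma>1$ below all entries exceeding $1$ of the finitely many matrices $\rho D_Z$ with $Z$ optimal. For a $k$-dimensional subspace $S$, define

$$N_S=\rho\,\alpha_S^{1/2}\otimes\beta_S^{1/2},\qquad h_S(x)=\|N_Sx\|^2-\gamma^2\|x\|^2.$$

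Both depend continuously on $S$, and $h_S(x)\le\rho^2\|x\|^2$.

Suppose first that $\delta(V,S)=0$. Then $V=\rho\,U'D_ZU$ by Theorem 4, and the gap in Lemma 2(b) gives $S=U^TS_Z$. Hence $VS=U'S_Z$, $N_S=\rho\,U^TD_ZU$ and $N_{VS}=\rho\,U'D_ZU'^T$. For every $x\ne0$,

$$h_{VS}(Vx)-\gamma^2h_S(x)=\|N_S^2x\|^2-2\gamma^2\|N_Sx\|^2+\gamma^4\|x\|^2=\|(N_S^2-\gamma^2I)x\|^2>0,$$

because $\gamma$ is not an eigenvalue of $N_S$. By Lemma 2(c), $h_S(x)>0$ for some $x\in S$.

These inequalities are strict, and $VS$ depends continuously on $(V,S)$ wherever the deficit is finite. By compactness there are $\eta,c>0$ such that $\delta(V,S)\le\eta$ implies

$$h_{VS}(Vx)\ge\gamma^2h_S(x)\ \text{ for all }x\in S,\qquad h_S(x)\ge c\ \text{ for some unit }x\in S.\tag{8}$$

At most $K/\eta$ layers have $\delta_i>\eta$. So there is a run of layers $i+1,\dots,i+\ell$, with $\ell=\Omega(L)$, in which (8) always holds. Choose a unit $x\in S_i$ with $h_{S_i}(x)\ge c$. Iterating (8) gives $\rho^2\|V_{i+\ell}\cdots V_{i+1}x\|^2\ge c\gamma^{2\ell}$. By (7),

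$$\|W_{i+\ell}\cdots W_{i+1}x\|\ge\gamma^\ell e^{-O(\sqrt L)}.$$

Finally, we pull $x$ back to the input. By (5)–(7), the $k$ singular values of $W_{\le i}$ on $S_0$ have product at least $e^{-O(\sqrt L)}$, and each is at most $\Lambda$. Thus $x=W_{\le i}x_0$ for some $x_0$ with $\|x_0\|\le\Lambda^{k-1}e^{O(\sqrt L)}$. Since $\|W_{\le i+\ell}\,x_0\|\le\Lambda\|x_0\|$, we conclude that $\Lambda^k\ge\gamma^\ell e^{-O(\sqrt L)}=e^{\Omega(L)}$. $\square$

Case (c) includes every prime rank above $\max(m_1,m_2)$, and for large equal factors it is the typical case. Erdős showed that the $m\times m$ multiplication table has $o(m^2)$ distinct entries. Ford [17] proved that their number has order $m^2(\log m)^{-0.086\ldots}(\log\log m)^{-3/2}$.

Full rank is always rectangular. For targets with positive determinant, we can find the order at which Kronecker structure enters the cost.

**Theorem 8** (Full-rank targets). *Let $r\ge2$ and $\det W>0$, and write*

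$$R_L(W)=\sqrt n\left(L+\tfrac1n\log\det W+\Delta\right).$$

*If $W$ is a single Kronecker product, then $\Delta=O(1/L)$ and optimal stacks have bounded gain. Otherwise, $\Delta=\Theta((\log L)^2/L)$ and optimal stacks have gain $L^{\Theta(1)}$.*

*Proof.* The number $\Delta$ is the excess $\Delta_n$ of an optimal stack. If $W$ is a Kronecker product, write $W=U'\Sigma U$, where $U,U'$ are local orthogonal and $\Sigma$ is a Kronecker product of positive diagonal matrices. Use $L$ copies of $\Sigma^{1/L}$, absorbing $U$ and $U'$ at the ends. The cost $L\|\Sigma^{1/L}\|_F$ gives $\Delta=O(1/L)$, and Theorem 7(b) bounds the gain.

Assume from now on that $W$ is not a Kronecker product. The matrix $W/g_n(W)$ has determinant $1$, so it is a fixed finite product of matrices $I+wX$, where $X=\mathbb 1_{aa'}\otimes\mathbb 1_{bb'}$ and $(a,b)\ne(a',b')$. If $a\ne a'$, let $J=(\mathbb 1_{aa}-\mathbb 1_{a'a'})\otimes I$. Otherwise, let $J=I\otimes(\mathbb 1_{bb}-\mathbb 1_{b'b'})$. In both cases $JX-XJ=2X$. With $s=(\log L)/\ell$, this gives

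$$I+wX=(e^{sJ})^\ell\,(I+wL^{-2}X)\,(e^{-sJ})^\ell.$$

The matrices $e^{\pm sJ}$ are Kronecker products and $\mathrm{tr}\,J=0$, so each costs $\sqrt n+O(s^2)$. The middle layer costs $\sqrt n+O(L^{-2})$. Take $\ell$ to be a small fixed fraction of $L$, pad with identity layers, and multiply every layer by $g_n(W)^{1/L}$. This proves $\Delta=O((\log L)^2/L)$, and Theorem 7(b) then gives $\Lambda\le L^{O(1)}$.

For the lower bounds, take an optimal stack. Let $X_i$ be the leading term of (1) for $W_i$, and put $\epsilon_i=\nu(W_i)-\|X_i\|_F\ge\|W_i-X_i\|$. From $\|W_i\|_F^2\le\|X_i\|_F\,\nu(W_i)$ we get $\epsilon_i\le2(\nu(W_i)-\|W_i\|_F)$. Also $\|W_i\|_F\ge\sqrt n\,g_n(W_i)\ge\sqrt n\,(1+\log g_n(W_i))$. Summing over the layers gives $\sum_i\epsilon_i\le2\sqrt n\,\Delta$.

In an optimal stack all the $t_i$ are equal, since otherwise rescaling the layers would lower the cost. Hence (5) and (6) show that $|\det W_{\le i}|$ is bounded away from zero, uniformly in $i$ and $L$. It follows that $\|W_{\le i}^{-1}\|=O(\Lambda^{n-1})$. With $Y_i=W_{\le i}^{-1}(W_i-X_i)W_{\le i-1}$, we have

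$$X_L\cdots X_1=W(I-Y_L)\cdots(I-Y_1),\qquad\sum_i\|Y_i\|=O(\Lambda^n\Delta).$$

The matrix $X_L\cdots X_1$ is a Kronecker product. Such products form a closed set, which lies at a distance $d>0$ from $W$. So $d\le\|W\|\left(\exp\sum_i\|Y_i\|-1\right)$, and therefore $\Lambda^n\Delta=\Omega(1)$. The upper bound on $\Delta$ gives $\Lambda\ge L^{\Omega(1)}$. Theorem 7(b) then gives $\Delta\ge(\log\Lambda)^2/(2nL)=\Omega((\log L)^2/L)$. $\square$

## 5 Consequences for Regularized Models

### 5.1 Regression with weight decay

The dichotomy also applies when the end-to-end matrix is learned. We use the squared loss with whitened inputs.

**Corollary 9.** *Fix an $n\times n$ matrix $T$ and $\lambda>0$. Suppose that $\Phi(k)=\sum_{l>k}\sigma_l(T)^2+\lambda\rho(k)$ has a unique minimizer $k$ on $\{0,\dots,n\}$, and that $k\ge1$. Let $\theta_L$ be a global minimizer of*

$$\|W_{\le L}-T\|_F^2+\frac\lambda L\,C(\theta).$$

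*Then every limit point of the learned matrices is a best rank-$k$ approximation of $T$. Moreover, $\Delta_k(\theta_L)=O(1)$, so Theorem 7 applies to $\theta_L$.*

*Proof.* Applying Theorem 6 to a truncated SVD of $T$ bounds the minimum by $\Phi(k)+O(1/L)$. In particular, the learned matrices are bounded. If a limit point $W$ has rank $k'$, then (4) gives

$$\Phi(k')\le\|W-T\|_F^2+\lambda\rho(k')\le\Phi(k).$$

So $k'=k$ and $W$ is a best rank-$k$ approximation. It follows that $C(\theta_L)/L\to\rho(k)$ and that $g_k(W_{\le L})$ is eventually bounded away from zero.

Suppose $k<n$ and $\sigma_{k+1}(W_{\le L})\ge1/L$ for infinitely many $L$. Then (4) gives $\limsup C(\theta_L)/L\ge\rho(k+1)$, contradicting Corollary 5. So the learned matrix is within $O(1/L)$ of a matrix of rank $k$, and its loss is at least $\sum_{l>k}\sigma_l(T)^2-O(1/L)$. Comparing with the bound on the minimum gives $C(\theta_L)\le L\rho(k)+O(1)$. $\square$

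### 5.2 ReLU networks

Now give each layer an unpenalized bias, and follow each layer except the last by a ReLU.

**Proposition 10.** *Let $x$ be an input near which the activation pattern is constant. Inequality (4) and Theorem 7 remain true when each $W_{\le i}$, including in the definitions of $\Delta_k$ and $\Lambda$, is replaced by the Jacobian at $x$ of the output of layer $i$. The least cost of a network that equals a fixed linear map of rank $k$ on a nonempty bounded open set is $L\rho(k)+O(1)$.*

*Proof.* The Jacobians are $P_iW_i\cdots P_1W_1$, where the $P_i$ are diagonal with entries in $\{0,1\}$ and $P_L=I$. These matrices are contractions, so (4) and Theorem 7(b) are unaffected.

For parts (a) and (c), use the compact set of triples $(P,V,S)$ with deficit $-\log g_k(PV\Pi_S)$. If this deficit is zero, then $\delta(V,S)=0$ and $P$ preserves volume on $VS$. As $P$ is an orthogonal projection, it then fixes $VS$ pointwise. So the computation at zero deficit is unchanged for vectors in $S$, and (8) holds with $PV$ in place of $V$. The rest of the proof is the same.

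Every nonempty open set contains an input with locally constant activation pattern, which gives the lower bound on the cost. For the upper bound, take the stack from Theorem 6. Choose the biases so that all hidden preactivations are positive on the domain, and let the last bias remove the offset. $\square$

### 5.3 Comparison with Frobenius decay

Frobenius decay [11] replaces $C(\theta)$ by $\sum_i\|W_i\|_F^2$. With the same architecture, this penalty avoids exponential gain at every rank.

**Proposition 11.** *Let $r\ge2$, and let $W$ have rank $k\ge1$. Among linear stacks with product $W$, the minimum of $\sum_i\|W_i\|_F^2$ is $kL+O(1)$, and every minimizer has gain at most $e^{O(\sqrt L)}$.*

*Proof.* Let $Z$ consist of $k$ cells forming some full rows and at most one partial row. Then $\Pi_Z$ is a sum of at most two Kronecker products. Repeating it in $W=G\,\Pi_ZG'$ gives the upper bound. Conversely,

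$$0\le\sum_i\sum_{l\le k}\phi\big(\sigma_l(W_i)^2\big)\le\sum_i\|W_i\|_F^2-kL-2k\log g_k(W).$$

This gives the lower bound. For a minimizer the right side is $O(1)$, and the gain is bounded as in Theorem 7(b). $\square$

## 6 Conclusion

At fixed width and large depth, weight decay charges a linear Kronecker stack $\rho(k)$ per layer for a target of ordinary rank $k$. In an optimal stack, all but boundedly many layers are close to a single Kronecker product whose singular values come from an optimal Young diagram. When that diagram is not a rectangle, these layers stretch the signal in matching directions, and the hidden activations grow exponentially. Penalizing the assembled layers removes the exponential growth.

The growth rate in Theorem 7(c) comes from a compactness argument and is not explicit. Finding this rate, and the depth at which the effect becomes visible for practical widths, remains open.
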